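\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tight Iteration Bounds for Strategy Iteration\\ and Its Simplex Variants in 2-TBSG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strategy iteration, simplex strategy iteration and modified simplex strategy iteration solve a two-player turn-based stochastic game (2-TBSG) in strongly polynomial time when the discount factor $\gamma$ is fixed. We prove matching upper and lower bounds on their numbers of iterations. Let $H=1/(1-\gamma)$ exceed an absolute constant. Strategy iteration takes $\Theta(mH\log H)$ iterations in the worst case on games with $m$ actions, once $m$ exceeds a constant times $H\log H$. Both simplex algorithms take $\Theta(l^2H\log H)$ iterations in the worst case on games with $l$ states and $2l$ actions, once $l$ exceeds a constant times $\log H$. For such $l$ and every $m\ge 2l$, both can take $\Omega(lmH)$ iterations. For Dantzig's rule this last bound holds already on Markov decision processes, so Ye's bound for the simplex method is tight up to its logarithmic factor. On deterministic games both simplex algorithms can still take $\Omega(l^2H/\log H)$ iterations.
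\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes one player who moves among finitely many states and collects discounted rewards \cite{howard}. In a two-player turn-based stochastic game (2-TBSG) \cite{shapley}, some of the states belong to an opponent who wants the total reward to be small. We write $l$ for the number of states, $m$ for the total number of actions, $\gamma$ for the discount factor, and $H=1/(1-\gamma)$ for the horizon.

The classical exact algorithms repeatedly replace actions of the current strategy by better ones. Ye \cite{ye} proved that policy iteration and the simplex method with Dantzig's rule solve an MDP in $\mathcal O(lmH\log(lH))$ iterations. Hansen, Miltersen and Zwick \cite{hmz} saved a factor $l$ for policy iteration, and extended the bound $\mathcal O(mH\log(lH))$ to strategy iteration for 2-TBSGs. Scherrer \cite{scherrer} replaced $\log(lH)$ by $\log H$ for both MDP algorithms, and Akian and Gaubert \cite{ag} obtained the corresponding bound for strategy iteration. Jia, Wen and Ye \cite{jwy} introduced two algorithms for games that change one action of the first player at a time. Their simplex strategy iteration takes the action of largest reduced cost. Their modified simplex strategy iteration takes the action that gains most after the opponent has responded. They proved the bound $\mathcal O(lmH\log(lH))$ for both.

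Lower bounds have mainly concerned discount factors that tend to one with the size of the input. In that regime strategy iteration \cite{friedmann} and policy iteration \cite{fearnley,hdj,zy} can take exponentially many iterations. There are also exponential examples for Dantzig's rule on MDPs \cite{fs,dm}, although this rule is strongly polynomial on deterministic MDPs \cite{py}. Mei \cite{mei} and Qiao and Yao \cite{qy} recently showed that the last property does not extend to deterministic games, and \cite{qy} covers the modified algorithm too. Deterministic games can nevertheless be solved in strongly polynomial time by a different method \cite{lxf}. These lower bounds show that some dependence on $H$ is unavoidable. They do not tell us whether the factors $l$, $m$, $H$ and $\log H$ in the upper bounds really multiply, and we know of no published lower bound that does.

We show that they multiply. The results are listed below, where $l_1$ and $m_1$ count only the states and actions of the first player. All lower bounds assume $H\ge2^{16}$. The first assumes $m\ge CH\log H$ for an absolute constant $C$. The others assume $l\ge C\log H$ and $m\ge 2l$, or the same conditions on $l_1,m_1$ in the second row.

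\begin{center}
\small
\begin{tabular}{llll}
\hline
Algorithm & Instances & Lower bound & Upper bound\\
\hline
strategy iteration & games & $\Omega(mH\log H)$ & $\mathcal O(mH\log H)$\\
simplex & games & $\Omega(l_1m_1H\log H)$ & $\mathcal O(l_1m_1H\log H)$\\
simplex, modified & games, $m=2l$ & $\Omega(l^2H\log H)$ & $\mathcal O(l^2H\log H)$\\
simplex, modified & games & $\Omega(lmH)$ & $\mathcal O(lmH\log H)$\\
simplex & MDPs & $\Omega(lmH)$ & $\mathcal O(lmH\log H)$\\
simplex, modified & deterministic games, $m=2l$ & $\Omega(l^2H/\log H)$ & $\mathcal O(l^2H\log H)$\\
\hline
\end{tabular}
\end{center}

The lower bounds are the contribution of this paper. The upper bounds are known or follow by adapting Scherrer's argument. In that argument the distance to the equilibrium value is halved at regular intervals, and one action disappears after every $\log H$ halvings. To attain the bound, a game must use a single bad action through $\log H$ halvings without spending new actions on them. We do this with a shared set of states that gradually lowers the number of visits to the bad action, and is then reset for the next one. For the simplex algorithms we also need $\Omega(lH)$ iterations per halving. A chain of $\mathcal O(\log H)$ states reverses the order of two values $\Omega(H)$ times, and $\Omega(l)$ further states switch after every reversal. A general transformation makes the modified algorithm follow the same run as the unmodified one.

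Several devices come from earlier exponential examples. Doubling the length of a run at each level goes back to Klee and Minty \cite{km}. Small transition probabilities are used to control Dantzig's rule in \cite{fs,dm}. Hiding a large improvement behind a cycle of the opponent, and keeping a chain of states busy with two alternating offers, are ideas of Friedmann \cite{friedmann}.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:upper} describes the algorithms and proves the upper bounds. Section \ref{sec:transform} gives the transformation. Sections \ref{sec:simplex} and \ref{sec:det} treat the simplex algorithms on stochastic and on deterministic games. Section \ref{sec:howard} treats strategy iteration.

\section{Preliminaries}\label{sec:pre}

Logarithms have base two. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute, and $C$ denotes a sufficiently large absolute constant.

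\begin{definition}
A 2-TBSG has a state set $\mathcal S=\mathcal S_1\cup\mathcal S_2$, disjoint nonempty action sets $\mathcal A_s$ for $s\in\mathcal S$, and a discount factor $\gamma\in(0,1)$. An action $a$ has a real reward $r_a$ and a distribution $P(a,\cdot)$ of the next state. Player 1 chooses in $\mathcal S_1$ and maximizes the expected discounted reward. Player 2 chooses in $\mathcal S_2$ and minimizes it. The game is an MDP if $\mathcal S_2$ is empty, and is deterministic if all entries of $P$ are $0$ or $1$.
\end{definition}

For $v\in\mathbb R^l$ let $Q_a(v)=r_a+\gamma\sum_sP(a,s)v(s)$. A strategy $\pi$ of player 1 selects an action $\pi(s)\in\mathcal A_s$ for every $s\in\mathcal S_1$. Put
\[
(T_\pi v)(s)=\begin{cases}Q_{\pi(s)}(v),&s\in\mathcal S_1,\\ \min_{a\in\mathcal A_s}Q_a(v),&s\in\mathcal S_2,\end{cases}
\]
and define $T$ in the same way with $\max_{a\in\mathcal A_s}Q_a(v)$ on $\mathcal S_1$. These maps are monotone contractions in the maximum norm. The fixed point $v^\pi$ of $T_\pi$ is the value of $\pi$ against an optimal counterstrategy. The fixed point $v^*$ of $T$ is the equilibrium value, and $v^\pi\le v^*$ \cite{shapley,hmz}.

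We often use the following \emph{comparison principle}, which is proved by iterating the map. If $\Phi$ is a monotone contraction and $\Phi(v)\ge v$, then the fixed point of $\Phi$ is at least $\Phi(v)$. The same holds with the inequalities reversed.

\begin{definition}
Let $s\in\mathcal S_1$ and $a\in\mathcal A_s$, and let $\pi[a]$ be $\pi$ with $\pi(s)$ replaced by $a$. The \emph{reduced cost} of $a$ is $r^\pi_a=Q_a(v^\pi)-v^\pi(s)$. The \emph{gain} of $a$ is $\mathbf 1^T(v^{\pi[a]}-v^\pi)$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $\pi$ be a strategy of player 1, and let $a\in\mathcal A_s$ with $s\in\mathcal S_1$.
\begin{enumerate}
\item If $r^\pi_a>0$, then $v^{\pi[a]}\ge v^\pi$ and $v^{\pi[a]}(s)\ge v^\pi(s)+r^\pi_a$. Otherwise $v^{\pi[a]}\le v^\pi$.
\item If $\Delta$ is the largest reduced cost, then $\|v^*-v^\pi\|_\infty\le H\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
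The vector $T_{\pi[a]}v^\pi-v^\pi$ equals $r_a^\pi$ at $s$ and vanishes elsewhere. Also $Tv^\pi\le v^\pi+\Delta\mathbf 1$, which gives $T(v^\pi+H\Delta\mathbf 1)\le v^\pi+H\Delta\mathbf 1$. Both items follow by comparison.
\end{proof}

If $m\ge2l$, a game with fewer than $l$ states and at most $m/2$ actions can be \emph{padded} to exactly $l$ states and $m$ actions. We add isolated absorbing states of player 1 with reward zero, and give one of them several identical actions. The same can be done for $l_1$ and $m_1$. Padding does not affect any run considered below.

\section{Upper Bounds for the Three Algorithms}\label{sec:upper}

Each algorithm maintains a strategy $\pi$ of player 1 together with an optimal counterstrategy. It stops when no reduced cost is positive, which happens exactly when $v^\pi=v^*$. Otherwise it performs one iteration as follows.
\begin{itemize}
\item \emph{Strategy iteration} selects an action of largest reduced cost at every state of player 1.
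\item \emph{Simplex strategy iteration} switches to one action of largest reduced cost in the whole game. On an MDP this is the simplex method with Dantzig's rule \cite{ye}.
\item \emph{Modified simplex strategy iteration} switches to one action of largest gain.
\end{itemize}
We call the last two the \emph{simplex algorithms}. All our results hold for every way of breaking ties. The next proof follows \cite{scherrer}; its first bound is also in \cite{ag}.

\begin{theorem}\label{thm:upper}
Each algorithm stops within $M(m_1-l_1)(\lfloor\log H\rfloor+1)$ iterations, where $M=\lceil H\rceil$ for strategy iteration, $M=\lceil2l_1H\rceil$ for simplex strategy iteration, and $M=\lceil2lH\rceil$ for modified simplex strategy iteration.
\end{theorem}

\begin{proof}
Let $\pi^n$ be the $n$-th strategy, $v^n$ its value, and $G_n=\|v^*-v^n\|_\infty$. By comparison and Lemma \ref{lem:basic}, the vectors $v^n$ are nondecreasing. We claim that $G_{n+M}\le G_n/2$.

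For strategy iteration, $v^{n+1}\ge Tv^n$ gives $G_{n+1}\le\gamma G_n$, and $\gamma^H<1/2$. For simplex strategy iteration, suppose $G_{n+M}>G_n/2$. By Lemma \ref{lem:basic}, each of these $M$ iterations raises $\sum_{s\in\mathcal S_1}v(s)$ by more than $G_n/(2H)$. This sum can rise by at most $l_1G_n$, a contradiction. The modified algorithm gains at least the largest reduced cost, so the same argument works with the sum over all states.

For an action $a$ at $s\in\mathcal S_1$ let $c_a=v^*(s)-Q_a(v^*)\ge0$. Suppose $G_n>0$, and let $a$ maximize $c_a$ among the actions of $\pi^n$. Then $T_{\pi^n}v^*\ge v^*-c_a\mathbf 1$, so $G_n\le Hc_a$. On the other hand, every strategy $\pi$ containing $a$ satisfies $v^\pi(s)=Q_a(v^\pi)\le v^*(s)-c_a$. After $\lfloor\log H\rfloor+1$ halvings the distance is below $G_n/H\le c_a$, and $a$ never appears again. At most $m_1-l_1$ actions have $c_a>0$.
\end{proof}

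In the remaining sections we assume $H\ge2^{16}$ and put
\begin{equation}\label{eq:param}
\delta=\frac3H,\qquad K=\Bigl\lfloor\log\frac1{512\delta}\Bigr\rfloor .
\end{equation}
Then $1-\delta\le\gamma^3$, $2^{-K}\ge512\delta$, $2^K=\Theta(H)$ and $K\ge1$.

\section{Transforming Switching Systems into 2-TBSGs}\label{sec:transform}

It is convenient to work with costs, the negatives of rewards and values. Thus player 1 minimizes and player 2 maximizes. We describe our examples by equations, and then turn the equations into games.

\begin{definition}
A \emph{switching system} has a finite set of nodes. A \emph{form} is a function $c+\sum_tp_td_t$ of the node costs $d$, where $c$ is real, $p_t\ge0$, and the \emph{mass} $\sum_tp_t$ is at most $\gamma^3$. An \emph{option} is a maximum of finitely many forms. A node is either \emph{binary}, with two options, or a \emph{ladder}, with options numbered $0,\dots,R$. Two further options $U,W$, which belong to no node, are the \emph{outputs}.
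\end{definition}

A \emph{configuration} $\sigma$ selects an option $F_s$ at each node $s$. Its cost vector is the unique solution of $d_s=F_s(d)$. The \emph{advantage} of an option $F$ of $s$ is $d_s-F(d)$. In formulas, the name of a node also stands for its cost.

\begin{definition}\label{def:run}
A sequence of configurations $\sigma^0,\dots,\sigma^\tau$ is a \emph{regular run} if the following hold.
\begin{enumerate}
\item[(i)] For $i<\tau$, exactly one option of one node has the largest advantage $\Delta_i$ at $\sigma^i$. We have $\Delta_i>0$, and $\sigma^{i+1}$ is obtained by selecting this option.
\item[(ii)] In every $\sigma^i$, if a ladder is at option $j$, then option $\min\{j+1,R\}$ is its unique option of largest advantage. We call this its \emph{next} option.
\item[(iii)] For $i<\tau$, we have $|U-W|>\Delta_i$ at $\sigma^i$.
\end{enumerate}
A \emph{flip} is an index $0<i<\tau$ such that $U-W$ has opposite signs at $\sigma^{i-1}$ and $\sigma^i$.
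\end{definition}

The next lemma replaces each node by three copies, of which the opponent uses the worst. The first switch at a node then improves only one copy. Hence its gain equals its reduced cost, and the modified algorithm learns nothing from the opponent's response.

\begin{lemma}\label{lem:transform}
Suppose a switching system has a regular run with $J$ flips. Let it have $n$ nodes with $p$ options in total. Let $f$ be the total number of forms in those options and outputs that have more than one form. Let $N\ge1$.
\begin{enumerate}
\item There are a 2-TBSG and an initial strategy from which both simplex algorithms take at least $NJ$ iterations. Player 1 has $3n+N$ states and $3p+2N$ actions. Player 2 has $\mathcal O(n+f)$ states and actions.
\item If every form is a constant or equals $c+\gamma^3d_t$, this game can be made deterministic, with $f$ now counting all forms.
\item If $f=0$, there are an MDP with $n+N+1$ states and $p+2N+1$ actions and an initial strategy from which simplex strategy iteration takes at least $NJ$ iterations.
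\end{enumerate}
\end{lemma}

\begin{proof}
We first build the game. It has an absorbing state of cost zero, owned by player 2, which receives all probability not assigned below. Each node $s$ becomes a state of player 2 with three actions of cost zero. They lead to three states of player 1, the \emph{copies} of $s$. Each copy has one action for every option $F$ of $s$.
\begin{itemize}
\item If $F$ is a single form $c+\sum_tp_td_t$, the action costs $c/\gamma$ and moves to $t$ with probability $p_t/\gamma^2$.
\item Otherwise the action moves at cost zero to a shared state $g_F$ of player 2. For every form of $F$, this state has an action that costs $c/\gamma^2$ and moves to $t$ with probability $p_t/\gamma^3$.
\end{itemize}
We add $N$ states of player 1, the \emph{followers}, each with two actions built in the same way from $U$ and $W$. No action leads to a follower. For item 2 we use the second construction for all options and outputs.

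Against an optimal counterstrategy, a copy or follower holding $F$ has cost $F(d)/\gamma$, and $g_F$ has cost $F(d)/\gamma^2$. The node costs solve
\begin{equation}\label{eq:copies}
d_s=\max\{F(d):F\text{ is held by a copy of }s\}.
\end{equation}
A strategy \emph{represents} $\sigma^i$ if at each node two copies hold the selected option, and the third holds that option or, at a ladder, the next one. By (ii), the solution of \eqref{eq:copies} is then the cost vector of $\sigma^i$. We start with a strategy representing $\sigma^0$.

Suppose the current strategy represents $\sigma^i$, with $i<\tau$. Let $d,d'$ be the cost vectors of $\sigma^i,\sigma^{i+1}$, and suppose the step replaces $F^{\rm old}$ by $F^{\rm new}$ at $s$.

Consider switching a copy of a node $t$ to $F$, while another copy of $t$ still holds the option selected by $\sigma^i$. If $F(d)\le d_t$, then $d$ still solves \eqref{eq:copies}. Only the switched copy changes its cost, so the gain equals the reduced cost. If $F(d)>d_t$, the reduced cost is negative, and by Lemma \ref{lem:basic} the gain is not positive. Thus the reduced cost and gain of such a switch are at most $\Delta_i/\gamma$. Equality holds exactly for a switch from $F^{\rm old}$ to $F^{\rm new}$ at a copy of $s$.

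A follower holding the larger output has a switch whose gain and reduced cost are $|U-W|/\gamma$. By (iii), both algorithms first move every follower to the smaller output. They then move copies of $s$ to $F^{\rm new}$ until only one holds $F^{\rm old}$. The other two now hold $F^{\rm new}$, and the node costs are still $d$.

Simplex strategy iteration next moves this last copy to $F^{\rm new}$, and the result represents $\sigma^{i+1}$. That switch gains at least $\Delta_i/\gamma$, while every switch at another state gains less. So the modified algorithm also switches the last copy, to some option $F$. By \eqref{eq:copies} and comparison, the new node costs are at least $d'$, and they equal $d'$ if $F(d')\le d'_s$. The costs of all other states are monotone functions of the node costs. Therefore the gain is largest exactly when $F$ minimizes $F(d')$ among the options of $s$.

At a ladder, this minimizer is the next option in $\sigma^{i+1}$. At a binary node it is $F^{\rm new}$: if $F^{\rm old}(d')\le d'_s$, then $d'$ would solve \eqref{eq:copies} before the switch, contrary to $d'\ne d$. In both cases the new strategy represents $\sigma^{i+1}$.

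By induction both algorithms follow the run, and all $N$ followers switch after each flip. This proves items 1 and 2.

For item 3, use one state for each node and follower, and an absorbing state. A form becomes an action of cost $c$ with probabilities $p_t/\gamma$. The reduced costs at nodes are then the advantages, and the claim follows from (i) and (iii).
\end{proof}

\section{Lower Bounds for the Simplex Algorithms}\label{sec:simplex}

We now construct regular runs with many flips. A \emph{chain} consists of binary nodes $u_k,w_k$ for $1\le k\le K$, together with two unequal quantities $u_0,w_0$ that do not depend on these nodes. Each node of level $k$ has one option that \emph{follows} the input $u_{k-1}$ and one that follows the input $w_{k-1}$. The level is \emph{settled} if both nodes follow the smaller input, and \emph{fresh} if both follow the larger. It is \emph{split} if $u_k$ follows the smaller input and $w_k$ the larger.

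\begin{lemma}\label{lem:chain}
Fix the options of all nodes outside a chain. Suppose the following hold whenever every level is settled, fresh or split.
\begin{enumerate}
\item[(a)] We have $u_k<w_k$ if level $k$ is split, and $w_k<u_k$ otherwise.
\item[(b)] The switches of positive advantage in the chain are those from the larger input to the smaller. Their advantages strictly increase with the level, are larger at $u_k$ than at $w_k$, and exceed all advantages outside the chain.
\end{enumerate}
Start with level 1 fresh and all other levels settled. Then repeatedly taking the largest advantage settles every level, each choice is unique, and the order of $u_K,w_K$ is reversed $2^K$ times.
\end{lemma}

\begin{proof}
We use downward induction on $k$. If level $k$ is fresh and all deeper levels are settled, we show that levels $k,\dots,K$ become settled after $2^{K-k+1}$ reversals. First $u_k$ switches, which reverses the order of $u_k,w_k$. If $k<K$, level $k+1$ becomes fresh, and by (a) all deeper levels stay settled. By (b) and induction, level $k+1$ and the deeper levels are settled before anything else moves. Then $w_k$ switches, the order is reversed again, and the same process is repeated.
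\end{proof}

The chain will be driven by a system whose advantages are only about $1/H$ times its costs.

\begin{definition}
A \emph{clock with $M$ ticks} is a switching system without outputs, together with a ratio $0<\rho\le1/16$, a run satisfying (i) and (ii), and a \emph{reading} $X$. The reading is the cost of one node or the larger of the costs of two nodes. It starts at $1$. Each step either leaves it unchanged or multiplies it by $\rho$, and a step of the second kind is a \emph{tick}. The run ends with its $M$-th tick. The advantage of each step lies strictly between $\delta X$ and $4\delta X$, where $X$ is the reading before the step.
\end{definition}

\begin{proposition}\label{prop:amplify}
Two copies of a clock with $M\ge2$ ticks and a chain form a system that has a regular run with at least $M2^K$ flips. The options of the chain and the outputs have at most four forms each, and only one if the reading is the cost of one node.
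\end{proposition}

\begin{proof}
In the second copy multiply all constant terms by $\sqrt\rho$. This multiplies its costs and advantages by $\sqrt\rho$. Let $X,Y$ be the two readings, and put $\omega=\rho^{-1/2}\ge4$. While $X=\omega Y$, the next step of the first clock has advantage above $\delta X\ge4\delta Y$, so it takes priority over the second clock. After its tick we have $Y=\omega X$, and the roles are exchanged. Hence the clocks tick alternately.

Put $\theta=(\omega-2)/(2\omega-1)\in(0,1)$ and
\[
u_0=\frac{X+\theta Y}2,\qquad w_0=\frac{\theta X+Y}2 .
\]
Then $u_0/w_0$ is $2$ or $1/2$, and it changes exactly at the ticks.

Let $t_k=2^{-2^{-k}}$, so that $t_0=1/2$ and $t_k^2=t_{k-1}$. For $k\ge1$ put
\[
\kappa_k=256\,\delta\,t_{k-1}^4,\qquad q_k=\frac{\kappa_k}{1-t_{k-1}} .
\]
For an input $x\in\{u_{k-1},w_{k-1}\}$, the options following $x$ are
\[
(1-q_k)u_k+q_kt_kx\quad\text{at }u_k,\qquad\qquad(1-q_k)w_k+q_kt_k^2x\quad\text{at }w_k .
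\]
Since $1-t_{k-1}\ge2^{-k}$, we have $q_k\le1/2$ by \eqref{eq:param}. Since $q_k(1-t_k)\ge\kappa_k/2\ge8\delta$, all masses are at most $1-\delta$. The outputs are $U=(1-\delta)u_K$ and $W=(1-\delta)w_K$.

A node following $x$ has cost $t_kx$ or $t_k^2x$, respectively. Suppose all levels are settled, fresh or split. By induction on $k$, we have $u_k/w_k=t_k$ at a split level and $w_k/u_k=t_k$ at any other. This proves (a).

Let $\mu_k=\min\{u_k,w_k\}$. A node of level $k$ following the larger input has advantage $\kappa_k$ times its cost. That advantage is $\kappa_k\mu_{k-1}$ at $w_k$ and $\kappa_k\mu_{k-1}/t_k$ at $u_k$. From $\mu_k\ge t_{k-1}\mu_{k-1}$ and $\kappa_{k+1}=\kappa_k/t_{k-1}^2$ we obtain
\begin{equation}\label{eq:order}
\kappa_k\mu_{k-1}<\frac{\kappa_k\mu_{k-1}}{t_k}<\frac{\kappa_k\mu_{k-1}}{t_{k-1}}\le\kappa_{k+1}\mu_k .
\end{equation}
Moreover $\mu_0\ge\max\{X,Y\}/4$, so $\kappa_1\mu_0\ge4\delta\max\{X,Y\}$ exceeds every advantage in the clocks. This proves (b). Finally,
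\[
|U-W|=(1-\delta)(t_K^{-1}-1)\mu_K>2^{-K-1}\mu_K\ge256\,\delta\mu_K\ge\kappa_{K+1}\mu_K,
\]
which together with \eqref{eq:order} gives (iii).

Start with all levels settled, and stop at the last tick of the first clock. Each of the $2M-2\ge M$ earlier ticks makes level 1 fresh. By Lemma \ref{lem:chain}, it is followed by $2^K$ flips before a clock moves again. Condition (ii) is inherited from the clocks.
\end{proof}

Our first clock uses one option per tick.

\begin{theorem}\label{thm:lmH}
Let $H\ge2^{16}$, $l\ge C\log H$ and $m\ge2l$. There is an MDP with $l$ states and $m$ actions on which the simplex method with Dantzig's rule takes $\Omega(lmH)$ iterations from some initial strategy. There is also a 2-TBSG of this size on which both simplex algorithms do so.
\end{theorem}

\begin{proof}
For $R\ge2$ put $\rho=1/(16R)$ and $a_j=\delta(3-j/R)$. Take a single ladder $x$ with options $(1-a_j)x+a_j\rho^j$, $0\le j\le R$, and reading $X=x$. At option $j$ its cost is $\rho^j$, and option $i$ has advantage $a_i(\rho^j-\rho^i)$. Consecutive numbers $a_i$ differ by $\delta/R>3\delta\rho$, so the unique best option is $\min\{j+1,R\}$. For $j<R$ its advantage lies in $(\delta X,4\delta X)$. Starting at option $0$, we have a clock with $R$ ticks.

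Proposition \ref{prop:amplify} gives a system with $f=0$, with $\mathcal O(K)$ nodes, $\mathcal O(R+K)$ options and at least $R2^K$ flips. Apply Lemma \ref{lem:transform} with $N$ and $R$ sufficiently small constant multiples of $l$ and $m$, and pad. The number of iterations is at least $NR2^K=\Omega(lmH)$.
\end{proof}

The second clock obtains $\log H$ ticks from each option. A node $z$ pays a cost and is then likely to be visited again. Opening a valve diverts part of this return flow to a much cheaper node $e$. Once $z$ has become cheaper than $e$, the valves close and can be used again.

\begin{lemma}\label{lem:clock}
For every $R\ge1$ there is a clock with $\Omega(R\log H)$ ticks, $\mathcal O(\log H)$ nodes and $\mathcal O(R+\log H)$ options, each having two forms.
\end{lemma}

\begin{proof}
Put $\rho=1/16$ and $\lambda_0=64\delta$. Let $L$ be the largest integer with $16^{L+1}\lambda_0\le1$. Then $L\ge1$ and $L=\Theta(\log H)$. Define
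\[
\lambda_k=\lambda_0\,\frac{16^{L+1}-1}{16^{L+1-k}-1}\quad(0\le k\le L),\qquad Z_j=16^{-(L+2)j},\qquad E_j=16Z_{j+1}.
\]
The numbers $\lambda_k$ increase, and $\lambda_L\le1/15$. Choose $2\delta>a_0>\dots>a_R>\delta$ and $4\delta>b_1>\dots>b_L>3\delta$. There are two ladders $z,e$ and binary nodes $s_1,\dots,s_L$, the \emph{valves}. Their options are
\[
\begin{array}{ll}
z,\ \text{option }j:&\max\{\lambda_0Z_j+\varphi,\ (1-a_j)z\},\\[2pt]
e,\ \text{option }j:&\max\{E_j,\ (1-a_j)e\},\\[2pt]
s_k,\ \text{closed}:&\max\{(1-\delta)z,\ (1-b_k)s_k\},\\[2pt]
s_k,\ \text{open}:&\max\{(1-\delta)e,\ (1-b_k)s_k\},
\end{array}
\]
where
\[
\varphi=(1-\lambda_L)z+\sum_{k=1}^L(\lambda_k-\lambda_{k-1})\frac{s_k}{1-\delta}.
\]
The mass of $\varphi$ is at most $1-\lambda_0+\delta\le1-\delta$. The reading is $X=\max\{z,e\}$.

In any configuration the first forms alone have a positive solution. The second forms are smaller at that solution, so it is the cost vector. If $z$ is at option $j$ and $\Lambda$ is the sum of $\lambda_k-\lambda_{k-1}$ over the open valves, then
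\begin{equation}\label{eq:z}
z-e=\frac{\lambda_0}{\lambda_0+\Lambda}\,(Z_j-e).
\end{equation}
Whenever $z\le16Z_j$, a later option $i>j$ of $z$ has advantage $\min\{a_iz,\lambda_0(Z_j-Z_i)\}=a_iz$. A later option $i$ of $e$ always has advantage $a_ie$. Earlier options of both ladders have negative advantage. The bound on $z$ holds in all configurations below, so (ii) holds there.

We start with both ladders at option $0$ and all valves closed, and describe round $j$ for $0\le j<R$.

\emph{Opening.} Suppose both ladders are at option $j$ and exactly $s_1,\dots,s_k$ are open. Then \eqref{eq:z} gives $X=z=16^{-k}Z_j\ge16e$. Closing a valve has negative advantage. Opening $s_i$ has advantage $b_i(1-\delta)z>2\delta z$, which exceeds the advantages at the ladders. Thus the valves open in order, and each opening is a tick. When all are open, $z$ moves to option $j+1$.

\emph{Closing.} Now $e=E_j=16Z_{j+1}$. For any set of open valves, \eqref{eq:z} gives $z\le(1-60\delta)e$. Hence $X=e$, and the move of $z$ was a tick. Opening a valve now has negative advantage. Closing $s_i$ has advantage $b_i(1-\delta)e>2\delta e$, so all valves close in order while $X$ is unchanged. Then $z=Z_{j+1}=e/16$, and the largest advantage belongs to option $j+1$ of $e$. Taking it makes $X=Z_{j+1}$. This is another tick, and round $j+1$ begins.

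Each step is unique and has advantage in $(\delta X,4\delta X)$. There are $(L+2)R$ ticks.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $H\ge2^{16}$.
\begin{enumerate}
\item If $l_1\ge C\log H$ and $m_1\ge2l_1$, the worst-case number of iterations of simplex strategy iteration is $\Theta(l_1m_1H\log H)$. The lower bound holds for the modified algorithm too, and needs only $\mathcal O(m_1)$ states and actions of player 2.
\item If $l\ge C\log H$, the worst-case number of iterations of each simplex algorithm on games with $l$ states and $2l$ actions is $\Theta(l^2H\log H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:clock}, Proposition \ref{prop:amplify} and Lemma \ref{lem:transform}. In the resulting game, player 1 has $N+\mathcal O(\log H)$ states and $2N+\mathcal O(R+\log H)$ actions. Player 2 has $\mathcal O(R+\log H)$ states and actions. Both algorithms take $\Omega(NRH\log H)$ iterations. For item 1 let $N,R$ be small constant multiples of $l_1,m_1$. For item 2 let both be small constant multiples of $l$. Then pad. The upper bounds are in Theorem \ref{thm:upper}.
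\end{proof}

\begin{remark}
The irrational numbers $t_k$ are not essential. A regular run is described by finitely many strict inequalities, and cost vectors depend continuously on the forms. We may therefore round all coefficients down to sufficiently close rationals. For rational $\gamma$ this gives games with rational data.
\end{remark}

\section{Deterministic 2-TBSGs}\label{sec:det}

The chain above uses probabilities to multiply costs by $t_k$ at every scale. In a deterministic game we use additive offsets instead. These work at only one scale, so each scale gets its own chain, and we lose logarithmic factors.

\begin{theorem}\label{thm:det}
Let $H\ge2^{16}$ and $l\ge C\log H$. There is a deterministic 2-TBSG with $l$ states and $2l$ actions on which both simplex algorithms take $\Omega(l^2H/\log H)$ iterations from some initial strategy.
\end{theorem}

\begin{proof}
Put $\beta=\gamma^3$, $\varepsilon=1-\beta\le\delta$, $D_k=(\beta/2)^k$ and $\phi_k=8+3\sum_{i=1}^{k-1}D_i\le11$. By \eqref{eq:param}, we have $\beta^{K+1}\ge1/2$ and $\beta D_K\ge256\varepsilon$.

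A \emph{block} has a binary node $e$, with options $-1$ and $\beta e-6\varepsilon$, and a chain with $u_0=e+1$ and $w_0=e$. The options following an input $x$ at level $k$ are
\[
\max\{\beta x,\ \beta u_k-\varepsilon\phi_k\}\quad\text{at }u_k,\qquad\max\{\beta x-D_k,\ \beta w_k-\varepsilon\phi_k\}\quad\text{at }w_k .
\]
Initially $e=-1$, level 1 is fresh, and the other levels are settled.

While $e=-1$, all costs lie in $[-2,0]$, and the first forms determine them. Suppose each level is settled, fresh or split. By induction, $u_k-w_k=-D_k$ at a split level and $u_k-w_k=D_k$ at any other. This proves (a).

A node of level $k$ with cost $y$ that follows the larger input has advantage
\[
\min\{\beta D_{k-1},\ \varepsilon(y+\phi_k)\}=\varepsilon(y+\phi_k)\in[6\varepsilon,11\varepsilon].
\]
Writing $\nu_k=\max\{u_k,w_k\}$, we have $y=\beta\nu_{k-1}$ at $u_k$ and $y=\beta\nu_{k-1}-D_k$ at $w_k$. Also $\beta\nu_k\ge\nu_k\ge\beta\nu_{k-1}-2D_k$, whence
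\[
\beta\nu_k-D_{k+1}+\phi_{k+1}\ge\beta\nu_{k-1}+\phi_k+D_k/2 .
\]
So the advantages in the chain are ordered as (b) requires. They exceed the advantage $5\varepsilon$ at $e$.

By Lemma \ref{lem:chain}, an isolated block reverses $u_K,w_K$ exactly $2^K$ times, after which $e$ switches and gets cost $-6$. All costs in the block are then at least $-7>-\phi_k$. The first forms still determine the costs in the chain, and no advantage is positive. Moreover $\beta w_K<\beta u_K\le-6\beta^{K+1}\le-3$.

Now take blocks $j=0,\dots,R-1$, and multiply the constant terms of block $j$ by $4^{-j}$. Since $11/4<5$, the blocks run one after another. Define
\[
U=\max_j\bigl(\beta u^{(j)}_K+3\cdot4^{-j}\bigr),\qquad W=\max_j\bigl(\beta w^{(j)}_K+3\cdot4^{-j}\bigr).
\]
While block $j$ runs, its terms are at least $4^{-j}$. The terms of earlier blocks are at most $0$, and those of later blocks are at most $3\cdot4^{-j-1}$. Hence block $j$ determines both outputs, and $|U-W|=4^{-j}\beta D_K$ exceeds every advantage.

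We have a regular run with at least $R2^K$ flips in a system with $\mathcal O(RK)$ nodes and forms. Apply Lemma \ref{lem:transform}(2), with $N$ and $R$ small constant multiples of $l$ and $l/\log H$, and pad.
\end{proof}

\section{A Lower Bound for Strategy Iteration}\label{sec:howard}

Strategy iteration improves all states at once, so a switch cannot be delayed by making its reduced cost small. We use pairs of states instead. If both members of a pair waited for each other, their cost would vanish. But whenever one starts to wait, the other is offered a slightly better way to pay. The offers come from valves that open one per iteration and are shared by all pairs.

\begin{theorem}\label{thm:howard}
Let $H\ge2^{16}$ and $m\ge CH\log H$. The worst-case number of iterations of strategy iteration on 2-TBSGs with $m$ actions is $\Theta(mH\log H)$.
\end{theorem}

\begin{proof}
The upper bound is in Theorem \ref{thm:upper}. For the lower bound put $\alpha=1-\delta$ and $\lambda_t=10\delta\alpha^{-4t}$. Let $n$ be the largest integer with $\lambda_{n+1}\le1/2$. Then $n\ge2$ and $n=\Theta(H\log H)$. Put
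\[
\eta=\delta^3,\qquad Z_j=\eta^{3j},\qquad E_j=\eta Z_j,\qquad V_j=\eta^2Z_j .
\]
There are two \emph{sides} $b\in\{0,1\}$, and superscripts are read modulo two. For $0\le j\le R$ and $1\le k\le n$ we have the following nodes and options:
\[
\begin{array}{lll}
p_j^b:&\text{pay: }\lambda_0Z_j+\varphi^b,&\text{wait: }\alpha^2z^{b+1};\\[2pt]
f_j:&\text{pay: }V_j,&\text{wait: }\alpha^2z^0;\\[2pt]
x_k:&\alpha z^0\ \text{ or }\ \alpha z^1,&\text{open: }\alpha\max\{x_{k-1},e\};\\[2pt]
s_k:&\text{closed: }\alpha^3z^{k+1},&\text{open: }\alpha\max\{x_{k-1},e\};\\[2pt]
e:&\multicolumn{2}{l}{\text{option }j:\ \max\{E_j,\ \alpha z^0-Z_j,\ \alpha z^1-Z_j\}.}
\end{array}
\]
Here $x_0$ means $e$, and two further nodes $p_{-1}^0,p_{-1}^1$ can only wait. The quantity $z^0$ is the largest of the costs $p_j^0$, and $z^1$ is the largest of the costs $p_j^1$ and $f_j$. In particular $z^b\ge\alpha^2z^{b+1}$. Finally,
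\[
\varphi^b=(1-\lambda_b)z^b+\sum_{k\equiv b+1\ (\mathrm{mod}\ 2)}(\lambda_{k+1}-\lambda_{k-1})\bigl(\alpha^{-3}s_k-z^b\bigr).
\]
As a function of $z^b$ and the valves $s_k$, this has nonnegative coefficients whose sum is at most $1-10\delta+2\delta$. So every form above has mass at most $\alpha\le\gamma^3$.

To obtain a game, make each node a state of player 1. Represent $z^b$ by a state of player 2 with zero-cost actions to the nodes in its maximum, so that this state has cost $\gamma z^b$. Each option is a zero-cost action to its own state of player 2, which has one action for every form. A form $c+\sum_tp_td_t+\sum_bq_bz^b$ gives an action of cost $c/\gamma$ with probabilities $p_t/\gamma^2$ and $q_b/\gamma^3$. The remaining probability goes to an absorbing state of cost zero. The game has $\mathcal O(n+R)$ actions. In each iteration, every node selects an option of least cost at the current cost vector.

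We show that the run passes through phases $j=0,\dots,R-1$, each with stages $0,\dots,n+3$. For each stage we give the cost vector. By uniqueness it suffices to check that this vector solves the equations.

Throughout phase $j$, the nodes $p_i^b,f_i$ with $i<j$ wait. Their paying options cost more than $2Z_j$, whereas $z^0,z^1\le2Z_j$. The nodes $f_i$ with $i>j$ pay throughout the phase, and $f_j$ pays until it switches at the end of stage $n+3$. This will follow from the bounds $z^0,z^1\ge\delta E_j$ before that stage and $z^0,z^1\ge\alpha^2V_j$ in it.

We first record a formula. Suppose the open valves are $s_1,\dots,s_h$, each with cost $\alpha E_j$. Let $t\in\{h,h+1\}$ have the parity of $b$. Then paying at $p_i^b$ costs
\begin{equation}\label{eq:pay}
z^b+\lambda_t(y_{i,t}-z^b),\qquad\text{where}\quad y_{i,t}=\alpha^{4t}Z_i+\Bigl(1-\frac{\lambda_b}{\lambda_t}\Bigr)\frac{E_j}{\alpha^2}.
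\end{equation}
Write $y_t=y_{j,t}$. Since $\alpha^{4t}\ge20\delta$ and $\lambda_b/\lambda_t\ge20\delta$ for $t\le n+1$, we have
\begin{equation}\label{eq:y}
20\delta Z_j\le y_t\le Z_j+2E_j,\qquad y_{t+1}<\alpha^2y_t\quad(t\le n),\qquad y_{i,t}<E_j\quad(i>j).
\end{equation}

\emph{Stage $t$, for $0\le t\le n+1$.} The node $e$ is at option $j$. The nodes $x_k,s_k$ with $k\le t$ are open. The other nodes $x_k$ select $\alpha z^t$, and the other valves are closed. The node $p_j^t$ pays. The node $p_j^{t+1}$ waits, except at $t=0$, when it also pays. All nodes $p_i^b$ with $i>j$ pay. Stage $0$ of phase $0$ is the initial strategy. By \eqref{eq:pay} and \eqref{eq:y}, the costs are
\[
z^t=y_t,\qquad z^{t+1}=\alpha^2y_t,\qquad e=E_j,\qquad x_k=s_k=\alpha E_j\quad(k\le t).
\]
The best options are as follows.
\begin{itemize}
\item The node $p_j^t$ starts to wait, since $\alpha^4y_t<y_t$. If $t\le n$, then $p_j^{t+1}$ pays, since $y_{t+1}<z^{t+1}$. If $t=n+1$, it keeps waiting, since $y_n>z^{t+1}$.
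\item For $i>j$, paying at $p_i^b$ costs at most $(1-5\delta)z^b<\alpha^4z^b$, and waiting costs at least $\alpha^4z^b$. These nodes keep paying.
\item If $t<n$, the nodes $x_{t+1},s_{t+1}$ open, and open nodes stay open. For $k>t+1$ the open option costs $\alpha^2y_t$. So $x_k$ selects $\alpha z^{t+1}=\alpha^3y_t$, and $s_k$ stays closed.
\item Every other option of $e$ costs more than $E_j$.
\end{itemize}
For $t\le n$ this produces stage $t+1$.

\emph{Stage $n+2$.} Now $p_j^0$ and $p_j^1$ both wait, and nothing else has changed. Let $y'_b=y_{j+1,t}$, where $t\in\{n,n+1\}$ has the parity of $b$. Then $\delta E_j\le y'_b<E_j$, and \eqref{eq:pay} gives
\[
z^b=\max\{y'_b,\ \alpha^2y'_{1-b}\},\qquad e=E_j,\qquad x_k=s_k=\alpha E_j .
\]
Both $z^0$ and $z^1$ are below $E_j$. Hence every valve closes, and every $x_k$ selects $\alpha z^0$ or $\alpha z^1$. An option $i>j$ of $e$ costs $\alpha\max\{z^0,z^1\}-Z_i<E_j$, so $e$ moves to option $j+1$. The nodes $p_j^b$ keep waiting, because paying costs at least $\lambda_0Z_j>E_j$. The choices of $p_i^b$ with $i>j$ do not matter.

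\emph{Stage $n+3$.} All valves are closed, and the costs are
\[
z^1=V_j,\qquad z^0=\alpha^2V_j,\qquad e=(\alpha-\eta)V_j .
\]
Indeed, for $i>j$ paying at $p_i^b$ costs $\lambda_0Z_i+(1-\lambda_b)z^b<\alpha^4z^b$. So these nodes do not raise the maxima, and all of them choose to pay. The nodes $p_j^b$ keep waiting, $f_j$ starts to wait, and $e$ stays at option $j+1$. Every open option costs at least $\alpha e>\alpha^3V_j$. Therefore every $x_k$ selects $\alpha z^0$, and every valve stays closed. This is stage $0$ of phase $j+1$.

Each stage has an improving switch, so the algorithm takes at least $R(n+4)$ iterations. Let $R$ be a sufficiently small constant multiple of $m$, and pad.
\end{proof}

\section{Conclusion}

We have determined, up to constant factors, the worst-case number of iterations of strategy iteration and of simplex strategy iteration in sufficiently large games with $H\ge2^{16}$. We have done the same for the modified algorithm when $m=2l$. In these regimes even the factor $\log H$ is necessary. For the simplex method on MDPs, our lower bound is within $\mathcal O(\log H)$ of the upper bound, and for the simplex algorithms on deterministic games with $m=2l$ it is within $\mathcal O(\log^2H)$. Closing these gaps remains open, as does the exact order for policy iteration on MDPs. Our results concern these particular algorithms. They do not decide whether general 2-TBSGs can be solved in strongly polynomial time independently of the discount factor, the question raised in \cite{jwy}.

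\end{document}
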